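\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,a4wide,hyperref}

\newcommand{\K}{K}
\newcommand{\hK}{\hat{K}}
\newcommand{\Ag}{\mathbf{I}}
\newcommand{\BP}{\mathbf{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Meq}{\mathcal{M}_{\mathrm{eq}}}
\newcommand{\Mlin}{\mathcal{M}_{\mathrm{lin}}}
\newcommand{\Msym}{\mathcal{M}_{\mathrm{sym}}}
\newcommand{\EL}{\mathbf{EL}}
\newcommand{\LUT}{\mathbf{LUT}}
\newcommand{\APAL}{\mathbf{APAL}}
\newcommand{\LK}{\mathbf{LK}}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\fin}{\vDash_{\!f}}
\renewcommand{\phi}{\varphi}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

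\title{Unknowable Truths and Unrestricted Announcements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A truth is unknowable if no truthful announcement makes it known. To avoid a circular definition, logics of knowability usually exclude announcements that themselves speak of knowability. We show that, in the usual languages with denumerably many propositional variables, this restriction cannot be dropped. There are explicit countable models, including a two-agent S5 model, on which no assignment of truth values satisfies the unrestricted clause. This holds for the logic of unknowable truths and for arbitrary public announcement logic. For unknowable truths, we then show that among T, KTB, S4, S4.2, S4.3, S4F, S4.4 and S5, the clause has a solution on all models exactly for the last three logics with a single agent. Finally, we show that the existence of a solution on a countable model is a $\Sigma^1_1$-complete problem, already for one agent and pairwise bisimilar S4.2 models.
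\end{abstract}

\section{Introduction}

This article asks whether the notion of an unknowable truth can be taken at face value. On the dynamic reading of Fitch's paradox~\cite{fitch}, due to van Benthem~\cite{benthem} and Balbiani et al.~\cite{apal}, a proposition is knowable if it is known after some truthful public announcement. Fan~\cite{fan} develops a logic of unknowable truths on this basis. Its operator $U_i$ is meant to obey the following clause.
\begin{center}
$(\ast)$\quad $U_i\phi$ is true iff $\phi$ is true and no truthful announcement makes $i$ know $\phi$.
\end{center}

If the announcements may contain $U_i$, then $(\ast)$ is circular. Fan therefore lets them range over epistemic formulas only. The same restriction is made in arbitrary public announcement logic $\APAL$~\cite{apal} and in the logic of knowability $\LK$~\cite{lk}; see~\cite{survey} for a survey. Yet a statement about what can be known is as fit to be announced as any other, and the syntax of all three logics allows it to be announced. Moreover, a circular equation may well have a solution. So is the restriction only a convenience?

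The closest earlier work is that of van Ditmarsch, van der Hoek and Kuijer~\cite{fapal}. They obtain an announcement quantifier that ranges over all formulas of its language, by enlarging the language with a proper class of auxiliary quantifiers. To our knowledge, it has remained open whether the unrestricted clause can be satisfied in the original language. Recent work on the sources of unknowability~\cite{yamada} uses a static notion, for which the question does not arise.

We show that the clause cannot be satisfied. Suppose that Bob holds a ticket, which either bears a natural number or is blank. Ann cannot see the ticket, and a coin has been tossed which neither can see. With two nested occurrences of $U$, one can write a sentence $\Delta$ which says that no announcement singles out Bob's ticket. For a numbered ticket $\Delta$ is false, since the number can be announced. If no sentence singles out the blank ticket, then $\Delta$ does. So some sentence singles it out. But then the blank ticket behaves just like the numbered ones. As a sentence mentions only finitely many numbers, no sentence singles it out after all.

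The first half of this argument is modelled on the definability paradoxes of Berry and K\"onig (see~\cite{russell}). The second half exploits variables that do not occur in a given formula, an idea used in the expressivity proofs of~\cite{apal}. Its difficulty is that we must control all formulas under an unknown assignment of truth values, which need not even respect isomorphisms. Unlike the Knower paradox~\cite{knower}, the argument uses no coding of syntax and no self-referential sentence.

Our results, for a language with denumerably many propositional variables, are as follows.
\begin{enumerate}
\item The clause $(\ast)$ has no solution on three explicit countable models: a two-agent S5 model, a one-agent S4.3 model and a one-agent KTB model (Thm.~\ref{thm.paradox}). The same holds for the unrestricted clauses of $\APAL$ and $\LK$, and for the canonical model of multi-agent S5.
\item For the eight logics of knowledge listed in the abstract and any finite number of agents, we determine whether $(\ast)$ has a solution on all models. For one positively introspective agent, the boundary lies between S4.3 and S4F (Thm.~\ref{thm.classification}).
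\item Whether $(\ast)$ has a solution on a countable one-agent model is $\Sigma^1_1$-complete, even within one bisimulation class of S4.2 models (Thm.~\ref{thm.complexity}). Hence no first-order or bisimulation-invariant condition describes exactly the models that are free of paradox.
\end{enumerate}
The last result has an analogue for paradoxes of truth, in the complexity of finding kernels of directed graphs~\cite{kernels}.

Section~\ref{sec.syntax} defines the language and the notion of a solution. Section~\ref{sec.properties} studies an auxiliary semantics and uses it to construct solutions. Section~\ref{sec.paradox} proves the paradox and the classification. Section~\ref{sec.complexity} establishes the complexity result, and Section~\ref{sec.conclusion} concludes.

\section{Syntax and Semantics}\label{sec.syntax}

Fix a denumerable set $\BP$ of propositional variables and a finite nonempty set $\Ag$ of agents. Let $p,r,r',q_0,q_1,\dots$ be distinct variables.

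\begin{definition}
The language $\LUT$ of~\cite{fan} is given by
\[
\phi::= q\mid\neg\phi\mid(\phi\land\phi)\mid\K_i\phi\mid[\phi]\phi\mid U_i\phi\qquad(q\in\BP,\ i\in\Ag).
\]
Its fragment without announcements and without the operators $U_i$ is $\EL$.
\end{definition}

We write $\hK_i\phi$ for $\neg\K_i\neg\phi$, $\lr{\psi}\phi$ for $\neg[\psi]\neg\phi$, and $\bullet_i\phi$ (`$\phi$ is an unknown truth') for $\phi\land\neg\K_i\phi$. With one agent we omit the subscript.

\begin{definition}
A \emph{model} $\M=\lr{S,\{R_i\mid i\in\Ag\},V}$ consists of a nonempty set of states, reflexive relations on it, and a valuation. If $sR_it$, we say that $s$ \emph{sees} $t$, and $R_i(s)$ is the set of all such $t$. We write $\M|_X$ for the restriction of $\M$ to $X\subseteq S$. A set $G\subseteq X$ is \emph{closed in} $X$ if $R_i(s)\cap X\subseteq G$ for all $s\in G$ and $i\in\Ag$.
\end{definition}

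We consider the following conditions, each imposed on all relations; see~\cite{stalnaker} for the epistemic motivation of those from S4 to S5. A \emph{cluster} of a transitive relation is a maximal set of states that all see each other.
\begin{center}
\begin{tabular}{|l|l|}
\hline
T, KTB, S4, S5 & no further condition; symmetry; transitivity; both\\
S4.2 & transitivity, and any two states of $R_i(s)$ see a common state\\
S4.3 & transitivity, and each $R_i(s)$ is a chain of clusters\\
S4F & transitivity, and each $R_i(s)$ is a chain of at most two clusters\\
S4.4 & as S4F, and if there are two clusters, the first is a singleton\\
\hline
\end{tabular}
\end{center}

Since $(\ast)$ is not a recursive definition, we treat the truth clauses as a system of equations.

\begin{definition}[Solution]\label{def.solution}
A \emph{stage} is a finite sequence $\sigma$ of formulas. A \emph{solution} on $\M$ assigns to each stage $\sigma$ and formula $\phi$ a set $\sem{\phi}_\sigma\subseteq S_\sigma$, where $S_\varnothing=S$ and $S_{\sigma\psi}=\sem{\psi}_\sigma$, so that
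\[
\begin{array}{|lll|}
\hline
\sem{q}_\sigma&=&V(q)\cap S_\sigma\\
\sem{\neg\phi}_\sigma&=&S_\sigma\setminus\sem{\phi}_\sigma\\
\sem{\phi\land\psi}_\sigma&=&\sem{\phi}_\sigma\cap\sem{\psi}_\sigma\\
\sem{\K_i\phi}_\sigma&=&\{s\in S_\sigma\mid R_i(s)\cap S_\sigma\subseteq\sem{\phi}_\sigma\}\\
\sem{\,[\psi]\phi\,}_\sigma&=&(S_\sigma\setminus\sem{\psi}_\sigma)\cup\sem{\phi}_{\sigma\psi}\\
\sem{U_i\phi}_\sigma&=&\sem{\phi}_\sigma\setminus\bigcup_{\psi\in\LUT}\sem{\K_i\phi}_{\sigma\psi}\\
\hline
\end{array}
\]
A set is \emph{definable at} $\sigma$ if it is $\sem{\psi}_\sigma$ for some $\psi$.
\end{definition}

A stage records the announcements made so far, and $S_\sigma$ is the set of surviving states. The last equation is $(\ast)$. Replacing $\LUT$ by $\EL$ in it gives the semantics of~\cite{fan}, which we call the \emph{restricted semantics}. In any solution, an epistemic formula has at $\sigma$ its ordinary truth set in $\M|_{S_\sigma}$.

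The definition asks for as little as possible. It concerns one model at a time, assumes no invariance, and allows truth to depend on the history of announcements. Any truth relation on pointed models that obeys the usual clauses and $(\ast)$ yields a solution on each model, so our negative results apply to all such relations. Our positive results do not use the dependence on history: in every solution that we construct, $\sem{\phi}_\sigma$ depends only on $\phi$ and $S_\sigma$.

On finite models the circle is harmless, for a familiar reason.

\begin{proposition}\label{prop.finite}
On a finite model, the restricted semantics is a solution.
\end{proposition}

\begin{proof}
Under the restricted semantics $\LUT$ is a fragment of $\APAL$, and so is invariant under bisimulation. In a finite model, every set closed under bisimilarity is definable in $\EL$. Thus at each stage $\LUT$ and $\EL$ define the same sets.
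\end{proof}

We will need two ways of transferring solutions.

\begin{proposition}\label{prop.transfer}\
\begin{enumerate}
\item[(1)] If $\M$ has a solution and $G\neq\emptyset$ is closed in $S_\sigma$, then $(\tau,\phi)\mapsto\sem{\phi}_{\sigma\tau}\cap G$ is a solution on $\M|_G$.
\item[(2)] Let $\M'$ have a solution, and let $h:S\to S'$ preserve the values of all variables. Suppose that for all $s$, $i$ and $\chi$, the set $h[R_i(s)]$ meets $\sem{\chi}_\varnothing$ iff $R'_i(h(s))$ does. Then $(\sigma,\phi)\mapsto h^{-1}\sem{\phi}_\sigma$ is a solution on $\M$.
\end{enumerate}
\end{proposition}

\begin{proof}
All equations except the one for $\K_i$ concern one state at a time, so they are preserved. In (1), the equation for $\K_i$ is preserved since $G$ is closed. In (2), note that $\sem{\neg\phi}_{\psi_1\cdots\psi_k}=\sem{\chi}_\varnothing$ for $\chi=\lr{\psi_1}\cdots\lr{\psi_k}\neg\phi$, and apply the hypothesis to this $\chi$.
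\end{proof}

\section{Logical properties of finite restrictions}\label{sec.properties}

Our main tool is a non-circular semantics, in which $U_i$ ranges over finite sets of states, definable or not.

\begin{definition}[Finite semantics]
For $s\in X\subseteq S$, define $X,s\fin\phi$ by recursion on $\phi$. Variables, Boolean connectives, $\K_i$ and announcements are interpreted as usual in $\M|_X$, and
\[
X,s\fin U_i\phi\iff X,s\fin\phi\text{ and there is no finite }Z\text{ with }s\in Z\subseteq X\text{ and }Z,s\fin\K_i\phi.
\]
Put $\|\phi\|_X=\{s\in X\mid X,s\fin\phi\}$. A finite $Z$ with $s\in Z\subseteq X$ and $Z,s\fin\chi$ is a \emph{witness} for $\chi$ at $s$ in $X$.
\end{definition}

\subsection{Invariance}

Let $X$ and $X'$ be sets of states of two models, and let $P\subseteq\BP$. A surjection $h:X\to X'$ is a \emph{$P$-collapse} if it preserves the values of the variables in $P$ and, for all $i$,
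\[
sR_it\iff h(s)R'_ih(t)\qquad\text{whenever }h(s)\neq h(t).
\]
A bijective $P$-collapse is a \emph{$P$-isomorphism}.

\begin{proposition}\label{prop.invariance}\
\begin{enumerate}
\item[(1)] If $G$ is closed in $X$ and $s\in G$, then $X,s\fin\phi$ iff $G,s\fin\phi$.
\item[(2)] If $h:X\to X'$ is a $P$-collapse, $s\in Y\subseteq X$, and the variables of $\phi$ are in $P$, then $Y,s\fin\phi$ iff $h[Y],h(s)\fin\phi$.
\end{enumerate}
\end{proposition}

\begin{proof}
Both parts are by induction on $\phi$, for all sets at once. For (1), the cases of announcements and $U_i$ use the fact that $G\cap Z$ is closed in $Z$ for every $Z\subseteq X$.

For (2), reflexivity gives $h[R_i(s)\cap Y]=R'_i(h(s))\cap h[Y]$, which settles the case of $\K_i$. For $[\psi]\phi$, the induction hypothesis gives $h[\|\psi\|_Y]=\|\psi\|_{h[Y]}$, and we apply it again to $\phi$ and $\|\psi\|_Y$. For $U_i$, the finite subsets of $h[Y]$ containing $h(s)$ are exactly the images of the finite subsets of $Y$ containing $s$.
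\end{proof}

\subsection{Short chains}

For one agent with sufficiently strong introspection, the finite semantics satisfies $(\ast)$. The three-cluster case below is needed only in Section~\ref{sec.complexity}.

\begin{proposition}\label{prop.short}
Let $\M$ be a transitive one-agent model. Suppose that each $R(s)$ is either a chain of at most two clusters, or a chain of three clusters in which some variable is true exactly on the first. Then the finite semantics is a solution on every submodel of $\M$.
\end{proposition}

\begin{proof}
Let $s\in X\subseteq S$. We show that $\K\phi$ has a witness at $s$ in $X$ iff there is a $\psi$ with $s\in\|\psi\|_X$ and $\|\psi\|_X,s\fin\K\phi$. By Prop.~\ref{prop.invariance}(1), we may assume that $s$ sees all of $X$. Then $X$ is itself a chain of the stated kind.

Divide $X$ into \emph{blocks}. The blocks are the clusters, with one exception: if all states of the last two clusters have the same valuation, these two clusters form a single block.

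Each block is definable in $X$ in the finite semantics. Indeed, the first of three clusters is defined by a variable. It remains to separate the last two clusters $C$ and $D$, with $C$ seeing $D$, when they are different blocks. In that case some literal $\ell$ is true at a state $u\in C$ and false at a state $v\in D$. Let
\[
\theta_\ell=U({\bullet\ell}\lor\hK\K\neg\ell).
\]
At $u$ the formula $\bullet\ell$ is true, and $\theta_\ell$ is false because of the witness $\{u,v\}$. Now let $\bullet\ell$ be true at $d\in D$. In any set containing $d$, the formula $\hK\K\neg\ell$ is false at the remaining states of $D$, and $\K{\bullet\ell}$ is false by reflexivity. So $\theta_\ell$ is true at $d$. Therefore $\hK({\bullet\ell}\land\neg\theta_\ell)$ is true on $C$ and false on $D$.

Let $P$ be the set of variables of $\phi$, and divide each block into \emph{cells} according to the values of these variables. There are finitely many cells, and all are definable. The map sending each state to a fixed representative of its cell is a $P$-collapse. By Prop.~\ref{prop.invariance}(2), two subsets of $X$ that contain $s$ and meet the same cells agree on $\K\phi$ at $s$. Any subset containing $s$ can thus be replaced by a finite one, and also by a union of cells, which is definable.
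\end{proof}

\begin{remark}\label{rem.switch}
Solutions need not be unique. Take two clusters $C$ and $D$, with $C$ seeing $D$. Let each consist of a $p$-state and a $\neg p$-state, all other variables being false. Both Prop.~\ref{prop.finite} and Prop.~\ref{prop.short} apply. In the first solution no formula distinguishes the clusters, and $\theta_p$ is true at both $p$-states. In the second, $\theta_p$ is false at the $p$-state of $C$, and this very difference supplies the announcement that makes it false.
\end{remark}

\section{The paradox}\label{sec.paradox}

We treat three models together. They have the same states and the same valuation.

\begin{definition}
Let $S=\{(\alpha,c)\mid\alpha\leq\omega,\ c\in\{0,1\}\}$. Let $p$ be true at $(\alpha,c)$ iff $c=1$, let $q_n$ be true there iff $\alpha=n$, and let all other variables be false. The relations are as follows.
\[
\begin{array}{ll}
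\Meq:& R_a=S\times S,\text{ and }(\alpha,c)R_b(\beta,d)\text{ iff }\alpha=\beta\\
\Mlin:&(\alpha,c)R_a(\beta,d)\text{ iff }\beta\leq\alpha\\
\Msym:&(\alpha,c)R_a(\beta,d)\text{ iff }\alpha=\beta\text{ or }c=d
\end{array}
\]
In $\Meq$ the agents $a$ and $b$ are distinct. In $\Mlin$ and $\Msym$, the letter $b$ is another name for $a$. Any further agents have the relation $R_a$.
\end{definition}

These are models for S5, S4.3 and KTB respectively. The first is the story of the introduction, with $\omega$ as the blank ticket and $p$ as `heads'.

We call $\{(\alpha,0),(\alpha,1)\}$ \emph{column} $\alpha$, and call it \emph{numbered} if $\alpha<\omega$. The letters $m,n,N$ denote natural numbers. The \emph{shape} of column $\alpha$ in $X\subseteq S$ is $\{c\mid(\alpha,c)\in X\}$, and the column is \emph{full} if its shape is $\{0,1\}$. We write $p^1=p$, $p^0=\neg p$ and $\tau_N=\bigwedge_{n<N}\neg q_n$. Throughout this section, $\M$ is any of the three models.

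\subsection{Thinning and agreement}

We first show that the finite semantics cannot single out column $\omega$. An \emph{$N$-thinning} of $X$ is a set obtained from $X$ by deleting any number of whole columns $n$ with $N\leq n<\omega$.

\begin{lemma}\label{lem.thinning}
For every $\phi$ and $X\subseteq S$, the following hold for all sufficiently large $N$.
\begin{enumerate}
\item[(a)] $\|\phi\|_Y=\|\phi\|_X\cap Y$ for every $N$-thinning $Y$ of $X$.
\item[(b)] If $N\leq\alpha,\beta\leq\omega$ and columns $\alpha,\beta$ have the same shape in $X$, then they have the same shape in $\|\phi\|_X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both statements persist when $N$ is increased. For the formula under consideration, let $P$ be its set of variables, and let $N_0$ exceed every $n$ with $q_n\in P$.

First, (a) implies (b) when $N\geq N_0$. In $\Meq$ and $\Msym$, exchanging columns $\alpha$ and $\beta$ is a $P$-isomorphism of $X$ onto itself. In $\Mlin$, by (a) and Prop.~\ref{prop.invariance}(1), truth in column $\alpha$ can be computed in the part of $X$ consisting of that column and the columns below $N$. This part is $P$-isomorphic to the corresponding part for $\beta$.

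We now prove (a) by induction on the formula, for all $X$ at once. Variables and Boolean connectives are immediate.

\emph{Case $\K_i\phi$.} Let $N$ satisfy (a) and (b) for $\phi$ and $X$. Choose $N'\geq N$ so that every shape in $X$ of a numbered column $n\geq N$ is the shape of a column $m$ with $N\leq m<N'$. Let $Y$ be an $N'$-thinning. By (a), it suffices to show that if $s\in Y$ sees a state $(n,c)\in X\setminus Y$ outside $\|\phi\|_X$, then it sees such a state in $Y$. Take $m$ as above with the shape of $n$. Then $(m,c)\in Y$, and $(m,c)\notin\|\phi\|_X$ by (b). Since $s$ is not in column $n$ and $m<n$, in each of the three models $sR_i(n,c)$ implies $sR_i(m,c)$.

\emph{Case $[\psi]\phi$.} Take $N$ that works for $\psi$ and $X$, and also for $\phi$ and $\|\psi\|_X$. If $Y$ is an $N$-thinning of $X$, then $\|\psi\|_Y=\|\psi\|_X\cap Y$ is an $N$-thinning of $\|\psi\|_X$, and (a) follows.

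\emph{Case $U_i\phi$.} Let $W$ be the set of states at which $\K_i\phi$ has a witness in $X$. Select all states of $W$ in column $\omega$ and in the columns below $N_0$. For each shape and each $c$, also select the state $(m,c)\in W$ with the least $m\geq N_0$ whose column has that shape, if there is one. Fix a witness at each of these finitely many states. In $\Mlin$, we choose it to contain only states seen from the selected state, using Prop.~\ref{prop.invariance}(1). Let $N\geq N_0$ work for $\phi$ and $X$, and exceed all numbered columns met by these witnesses.

Let $(n,c)\in W$ be unselected. Then some selected $(m,c)$, with $N_0\leq m<n$, lies in a column of the same shape. Exchanging columns $m$ and $n$ maps its witness $P$-isomorphically onto a subset of $X$, which is therefore a witness at $(n,c)$. Thus every $s\in W$ has a witness inside its own column, column $\omega$ and the columns below $N$. This witness is included in every $N$-thinning that contains $s$. Conversely, a witness in a thinning is a witness in $X$. This proves (a).
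\end{proof}

If column $\omega$ is definable whenever it is full, a solution has no freedom left.

\begin{lemma}\label{lem.agreement}
Consider a solution on a submodel of $\M$. Suppose that column $\omega$ is definable at every stage $\sigma$ such that it is full in $S_\sigma$. Then $\sem{\phi}_\sigma=\|\phi\|_{S_\sigma}$ for all $\phi$ and $\sigma$.
\end{lemma}

\begin{proof}
By induction on $\phi$, for all stages at once. Only the case $U_i\phi$ needs an argument. By the induction hypothesis, the two semantics agree on $\phi$, and hence on $\K_i\phi$, at all stages. So we must show, for $s\in S_\sigma$, that $\K_i\phi$ has a witness at $s$ in $S_\sigma$ iff $Y,s\fin\K_i\phi$ for some $Y\ni s$ definable at $\sigma$.

Given such a $Y$, apply Lemma~\ref{lem.thinning}(a) to $\K_i\phi$ and $Y$, deleting all large numbered columns except that of $s$. The result is a witness.

Conversely, let $Z$ be a witness. Each state $(n,c)$ is defined by $q_n\land p^c$. So $Z$ is definable if it misses column $\omega$, and, by hypothesis, also if it includes column $\omega$. Otherwise $Z$ contains exactly one state $(\omega,c)$ of that column. Let $P$ be the set of variables of $\phi$. Choose $N$ above all numbered columns met by $Z$ and all $n$ with $q_n\in P$, and put
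\[
Y=Z\cup\{(n,c)\in S_\sigma\mid N\leq n<\omega\}.
\]
This is the union of $\sem{\tau_N\land p^c}_\sigma$ and finitely many states in numbered columns, so it is definable. The map that fixes $Z$ and sends the added states to $(\omega,c)$ is a $P$-collapse: in each of the three models, an added state is related to the states in columns below $N$ exactly as $(\omega,c)$ is. By Prop.~\ref{prop.invariance}(2), $Y,s\fin\K_i\phi$.
\end{proof}

\subsection{Expressing undefinability}

We now construct the sentence $\Delta$ of the introduction. Put
\[
\begin{array}{lll@{\qquad\qquad}lll}
\varepsilon&=&\hK_a\K_b\neg p&\gamma&=&\K_a\K_a(p\to\theta)\\
\mu&=&{\bullet_bp}\lor\varepsilon&\lambda&=&\gamma\lor{\bullet_a(p\lor\gamma)}\\
\theta&=&U_a\mu&\Delta&=&U_a\lambda.
\end{array}
\]
Since $U_a$ is factive, its argument has to be true before any announcement is made. The unknown truths in $\mu$ and $\lambda$ serve this purpose.

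Write $\beta\prec\alpha$ for $\beta<\alpha$ in $\Mlin$, and for $\beta\neq\alpha$ in the other two models. Every state reachable from column $\alpha$ lies in that column or in a column $\beta\prec\alpha$. Say that column $\alpha$ is \emph{alone} if it is full and all columns $\beta\prec\alpha$ are empty.

\begin{proposition}\label{prop.delta}
Consider a solution on $\M$, a stage $\sigma$, and a state $s=(\alpha,1)\in S_\sigma$. At this stage the following hold.
\begin{enumerate}
\item[(1)] $\theta$ is true at $s$ iff column $\alpha$ is full and $S_\sigma$ contains no $(\beta,0)$ with $\beta\prec\alpha$.
\item[(2)] $\gamma$ is true at $s$ iff $\K_a\lambda$ is true at $s$ iff column $\alpha$ is alone.
\item[(3)] If column $\alpha$ is full, then $\Delta$ is true at $s$ iff there is no $\psi$ such that column $\alpha$ is alone in $S_{\sigma\psi}$.
\end{enumerate}
\end{proposition}

\begin{proof}
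(1) Suppose first that there is no $(\beta,0)\in S_\sigma$ with $\beta\prec\alpha$. Let $s\in Y\subseteq S_\sigma$. The only $\neg p$-state of $Y$ that may be reachable from $s$ is $(\alpha,0)$, and $(\alpha,0)R_bs$. So in $Y$, the formula $\varepsilon$ is false at all states reachable from $s$. Hence $\mu$ is true at $s$ iff $(\alpha,0)\in Y$, and in that case it is false at $(\alpha,0)$. Thus $\K_a\mu$ is false at $s$ in every such $Y$. It follows that $\theta$ is true at $s$ iff column $\alpha$ is full.

Suppose next that $(\beta,0)\in S_\sigma$ and $\beta\prec\alpha$. We show that $\theta$ is false at $s$, and may assume that $\mu$ is true there. Choose a Boolean formula $\delta$ that is true on column $\alpha$ and false on column $\beta$. In $\Mlin$ take $\delta=\tau_{\beta+1}$; in the other models one of $q_\alpha$ and $\neg q_\beta$ is available. Announce $\neg p\lor(\delta\land\mu)$. Both $s$ and $(\beta,0)$ survive, and $\K_b\neg p$ is now true at $(\beta,0)$. We claim that $\mu$ is now true everywhere.
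\begin{itemize}
\item In $\Meq$, every state sees $(\beta,0)$ through $R_a$, and so satisfies $\varepsilon$.
\item In $\Mlin$, the states in columns up to $\beta$ satisfy $\K_b\neg p$, and the others see $(\beta,0)$. Again all satisfy $\varepsilon$.
\item In $\Msym$, all $\neg p$-states see $(\beta,0)$, and so satisfy $\varepsilon$. A $p$-state never satisfies $\varepsilon$, by symmetry of the relation. So the surviving $p$-states satisfied $\bullet_bp$. They still do, since no $\neg p$-state was deleted.
\end{itemize}
Thus the announcement makes $\K_a\mu$ true at $s$, and $\theta$ is false there.

(2) Suppose that $\gamma$ is true at $s$. Then so is $\theta$. By (1), column $\alpha$ is full and there is no $(\beta,0)$ with $\beta\prec\alpha$. A state $(\beta,1)$ with $\beta\prec\alpha$ would be seen from $s$ through $R_a$, so it would satisfy $\theta$, and its column would be full. So column $\alpha$ is alone.

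If column $\alpha$ is alone, then by (1) $\gamma$ is true at both its states, and so $\K_a\lambda$ is true at $s$. Finally, $\K_a\lambda$ implies $\K_a(p\lor\gamma)$, which excludes the second disjunct of $\lambda$. By reflexivity, $\K_a\lambda$ implies $\gamma$.

(3) As the column is full, the same $p$-states lie within two $R_a$-steps of $(\alpha,0)$ as of $s$. So $\gamma$ has the same value at these two states. If it is false, then $\bullet_a(p\lor\gamma)$ is true at $s$. Either way $\lambda$ is true at $s$. Now apply (2) at the stages $\sigma\psi$.
\end{proof}

\begin{lemma}\label{lem.berry}
In any solution on $\M$, if column $\omega$ is full in $S_\sigma$, then it is definable at $\sigma$.
\end{lemma}

\begin{proof}
Suppose not. Column $\omega$ is alone in $S_{\sigma\psi}$ only if $\psi$ defines it, so $\Delta$ is true at $(\omega,1)$ by Prop.~\ref{prop.delta}(3). On the other hand, $\Delta$ is false at $(n,1)$ whenever column $n$ is full, since $q_n$ can be announced.

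To reach a contradiction, it suffices to define one state of column $\omega$. For if $\chi$ defines $(\omega,c)$, then $p^{1-c}\land\hK_b\chi$ defines the other state.

In $\Meq$ and $\Msym$, the formula $\bullet_bp$ is true exactly at the $p$-states of full columns. So ${\bullet_bp}\land\Delta$ defines $(\omega,1)$.

In $\Mlin$, the numbered columns form a closed set. By Prop.~\ref{prop.transfer}(1), the solution restricts to this set. The restriction agrees with the finite semantics, since the hypothesis of Lemma~\ref{lem.agreement} is vacuous for it. Initially all numbered columns have the same shape. By Lemma~\ref{lem.thinning}(b) and induction on the length of $\sigma$, there is an $N$ such that all numbered columns $n\geq N$ have the same shape in $S_\sigma$. If this shape is full, then $\tau_N\land p\land\Delta$ defines $(\omega,1)$. If it lacks $c$, then $\tau_N\land p^c$ defines $(\omega,c)$.
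\end{proof}

\subsection{The main theorem and its consequences}

The two halves of the paradox can now be put together.

\begin{theorem}\label{thm.paradox}
None of the countable models $\Meq$, $\Mlin$ and $\Msym$ has a solution.
\end{theorem}

\begin{proof}
Suppose that there is a solution. By Lemma~\ref{lem.berry}, some $\chi$ defines column $\omega$ at the initial stage. By Lemmas~\ref{lem.berry} and~\ref{lem.agreement}, $\sem{\chi}_\varnothing=\|\chi\|_S$. By Lemma~\ref{lem.thinning}(b), $\|\chi\|_S$ includes all large numbered columns, since it includes column $\omega$. This is a contradiction.
\end{proof}

The languages $\APAL$ and $\LK$ have operators $\Box$ and $\Diamond_i$, respectively, in place of $U_i$. Their unrestricted clauses are
\[
\sem{\Box\phi}_\sigma=S_\sigma\setminus\textstyle\bigcup_\psi\sem{\neg\phi}_{\sigma\psi}
\qquad\text{and}\qquad
\sem{\Diamond_i\phi}_\sigma=\textstyle\bigcup_\psi\sem{\K_i\phi}_{\sigma\psi},
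\]
where $\psi$ ranges over the whole language in question.

\begin{corollary}
Thm.~\ref{thm.paradox} also holds for $\APAL$ and for $\LK$.
\end{corollary}

\begin{proof}
Define $U_i\phi$ as $\phi\land\Box\neg\K_i\phi$, or as $\phi\land\neg\Diamond_i\phi$, and interpret $\Box$ and $\Diamond_i$ in the finite semantics by quantifying over finite sets. In Prop.~\ref{prop.invariance} and Lemmas~\ref{lem.thinning} and~\ref{lem.agreement}, the case of the quantifier shows that the existence of a witness for $\K_i\phi$ is preserved. This covers $\Diamond_i$, and the same text with $\neg\phi$ for $\K_i\phi$ covers $\Box$. The remaining proofs are unchanged.
\end{proof}

The paradox also occurs in a model that was not designed for it.

\begin{corollary}
With at least two agents, the canonical model of the epistemic logic S5 has no solution, for any of the three languages.
\end{corollary}

\begin{proof}
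By Prop.~\ref{prop.transfer}(1), it suffices to show that $s\mapsto\mathrm{Th}(s)$, the $\EL$-theory of $s$, is an isomorphism of $\Meq$ onto a closed subset of the canonical model. The map is injective and preserves the valuation and the relations. It reflects $R_b$, since $b$ knows the value of each $q_n$, and the other relations of $\Meq$ are universal.

Let $\Gamma$ be a maximal consistent set seen from some $\mathrm{Th}(s)$. Then each member of $\Gamma$ is true somewhere in $\Meq$. Let $p^c\in\Gamma$. If some $q_n\in\Gamma$, then $\Gamma=\mathrm{Th}(n,c)$. Otherwise, for each $\chi\in\Gamma$ and each $N$, the formula $\chi\land p^c\land\tau_N$ is true somewhere. By Lemma~\ref{lem.thinning}(b), $\chi$ is true at $(\omega,c)$. So $\Gamma=\mathrm{Th}(\omega,c)$.
\end{proof}

\begin{theorem}\label{thm.classification}
Let $\Lambda$ be one of T, KTB, S4, S4.2, S4.3, S4F, S4.4 and S5. Every $\Lambda$-model has a solution for $\LUT$ iff there is just one agent and $\Lambda$ is S4F, S4.4 or S5. In all other cases there is a countable counterexample.
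\end{theorem}

\begin{proof}
The positive cases follow from Prop.~\ref{prop.short}. With two or more agents, $\Meq$ belongs to all eight classes. With one agent, $\Msym$ covers T and KTB, and $\Mlin$ covers S4, S4.2 and S4.3.
\end{proof}

\section{Complexity}\label{sec.complexity}

One might hope to keep $(\ast)$ and to describe the models on which it has a solution. We show that no simple description exists. The idea is to use the two solutions of Remark~\ref{rem.switch} as the positions of a switch. We connect infinitely many switches so that a wrong setting makes a copy of $\Mlin$ definable.

In this section there is one agent, so that $\theta$ is the formula $\theta_p$ of Section~\ref{sec.properties}. A \emph{tree} is a nonempty set of finite sequences of natural numbers that is closed under initial segments. Its root is $\varnothing$.

\begin{definition}
For a tree $T$, the model $\M_T$ consists of a base and a family of tests.

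The \emph{base} contains clusters $D$, $C_t$ ($t\in T$) and $E_n$ ($n<\omega$), each consisting of a $p$-state and a $\neg p$-state. Each $C_t$ and each $E_n$ sees $D$. The base also contains a state $w$, which sees itself, $C_\varnothing$ and $D$, and states $w_n$ ($n<\omega$), where $w_n$ sees itself, $E_n$ and $D$. In the base, $r$ is true everywhere, $r'$ is true at $w$ and the $w_n$, and $q_n$ is true on $E_n$. No other variables are true there.

Let $\star$ be a new index, and define subsets of the base by
\[
\begin{array}{ll}
B_t=D\cup\bigcup\{C_u\mid u\text{ is a child of }t\text{ in }T\},\qquad&A_t=B_t\cup C_t\qquad(t\in T),\\[2pt]
B_\star=D\cup\bigcup_n(E_n\cup\{w_n\}),&A_\star=B_\star\cup C_\varnothing\cup\{w\}.
\end{array}
\]
For each $x\in T\cup\{\star\}$, the \emph{test} $x$ consists of two disjoint copies $L_x$ and $F_x$ of the states of $\Mlin$, with their valuation. A state of $F_x$ sees exactly $F_x\cup B_x$. A state of $L_x$ sees its $\Mlin$-successors in $L_x$, together with $F_x\cup A_x$. There are no other arrows.
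\end{definition}

\begin{proposition}\label{prop.bisimilar}
Each $\M_T$ is a countable S4.2 model. Any two of these models are linked by a bisimulation that is total on both sides.
\end{proposition}

\begin{proof}
The sets $B_x\subseteq A_x$ are closed, so the relation is transitive, and every state sees $D$. Link two states with the same valuation if both lie in the part $D\cup\bigcup_tC_t$ of their models, or both lie in tests other than $\star$. Link each remaining state to its namesake. This is a bisimulation, because every state sees all of $D$, and every state of test $t$ sees all of $F_t$.
\end{proof}

\begin{lemma}\label{lem.branch}
If $\M_T$ has a solution, then $T$ has an infinite branch.
\end{lemma}

\begin{proof}
We evaluate formulas at the initial stage. First observe:
\begin{center}
$(\dagger)$\quad for no $x$ is there a formula that is true throughout $L_x$ and false throughout $F_x$.
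\end{center}
For if $\chi$ were such a formula, then $L_x$ would be closed in the set defined by $\neg r\land\chi$. Prop.~\ref{prop.transfer}(1) would then give a solution on $\Mlin$, contrary to Thm.~\ref{thm.paradox}.

The formula $\theta$ is true at the $p$-state of $D$. Indeed, $\bullet p$ is true there, and no announcement that retains this state makes $\K\mu$ true, as in the proof of Prop.~\ref{prop.short}. At the $p$-state of $E_n$ it is false, as the announcement $\neg p\lor q_n$ shows.

Say that $t\in T$ is \emph{on} if $\theta$ is false at the $p$-state of $C_t$. The root is on. Otherwise $r'\land\K(p\to\theta)$ would be true at $w$ and at no $w_n$, and so $\hK(r'\land\K(p\to\theta))$ would violate $(\dagger)$ for $x=\star$. Also, if $t$ is on, then some child of $t$ is on. Otherwise $\hK(r\land p\land\neg\theta)$ would violate $(\dagger)$ for $x=t$. Following children that are on gives an infinite branch.
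\end{proof}

\begin{lemma}\label{lem.solution}
If $T$ has an infinite branch, then $\M_T$ has a solution.
\end{lemma}

\begin{proof}
Fix a branch. Let $\M'$ be obtained from $\M_T$ by deleting all $L_x$, and all $C_t$ with $t$ off the branch. Let $B$ be what remains of the base. We construct a solution on $\M'$ and then transfer it to $\M_T$.

\emph{Step 1.} For any set $X$ of states of $\M'$ and $s\in X$, define $X,s\Vdash\phi$ by recursion on $\phi$. All clauses are the usual ones, except that for $U$. If $s\in B$, let $X,s\Vdash U\phi$ iff $X\cap B,s\fin U\phi$. For the other states, call $Y\subseteq X$ \emph{admissible} if $Y\cap B=\|\psi\|_{X\cap B}$ for some $\psi$. If $s\notin B$, let
\[
X,s\Vdash U\phi\iff X,s\Vdash\phi\text{ and there is no admissible }Y\subseteq X\text{ with }s\in Y\text{ and }Y,s\Vdash\K\phi.
\]
This is not circular, since admissibility refers only to the finite semantics.

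As $B$ is closed, $\Vdash$ agrees at states of $B$ with the finite semantics on $X\cap B$. By Prop.~\ref{prop.short}, it satisfies $(\ast)$ at these states; here $r'$ marks the first cluster of each chain of three. It also follows that every subset of $X$ definable under $\Vdash$ is admissible.

Now fix $x$ and a finite $P\subseteq\BP$. Call the restriction of a state's valuation to $P$ its \emph{colour}. We claim that for $s\in X\cap F_x$ and $\phi$ with variables in $P$, whether $X,s\Vdash\phi$ depends only on $X\cap B$, the set of colours in $X\cap F_x$, and the colour of $s$. Let $(X,s)$ and $(X',s')$ agree on these data, and argue by induction on $\phi$. Variables and Boolean connectives are immediate. The case of $\K$ holds since all states of $F_x$ see the same states, all in $F_x\cup B$. For $[\psi]\phi$, the induction hypothesis shows that the two updated sets again agree on $B$ and on the colours in $F_x$. For $U\phi$, match an admissible $Y\subseteq X$ containing $s$ with
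\[
Y'=(Y\cap B)\cup\{u\in X'\cap F_x\mid\text{the colour of }u\text{ occurs in }Y\cap F_x\},
\]
which is admissible in $X'$ and contains $s'$, and argue symmetrically. This proves the claim.

Suppose that $Y\subseteq X$ is admissible by way of $\psi$, that $s\in Y\cap F_x$, and that $Y,s\Vdash\K\phi$. Let $\delta$ be a Boolean formula describing the colours in $Y\cap F_x$. By the claim, $Y$ can be replaced by the subset of $X$ defined by $(r\land\psi)\lor(\neg r\land\delta)$. So $(\ast)$ holds at $s$ too, and $\Vdash$ gives a solution on $\M'$.

\emph{Step 2.} Let $h$ fix the states of $\M'$, and map each $L_x$ onto $F_x$ and each deleted $C_t$ onto $D$, preserving valuations. We check the hypothesis of Prop.~\ref{prop.transfer}(2). If $s$ lies in no $L_x$, then $h[R(s)]=R'(h(s))$. The same equality holds for $s\in L_t$ with $t$ off the branch, since then $h[C_t]=D$. Two cases remain.
\begin{itemize}
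\item Let $s\in L_t$ with $t$ on the branch. Then $h[R(s)]=R'(h(s))\cup C_t$. If $u$ is the next node of the branch, then $C_u\subseteq R'(h(s))$, and $C_t\cup D$ is isomorphic to $C_u\cup D$. By Prop.~\ref{prop.invariance}, a formula true somewhere in $C_t$ is true somewhere in $C_u$.
\item Let $s\in L_\star$. Then $h[R(s)]=R'(h(s))\cup C_\varnothing\cup\{w\}$. Let $\chi$ be true somewhere in $C_\varnothing\cup\{w\}$. Let $P$ be its set of variables, and choose $n$ with $q_n\notin P$. Then $\{w\}\cup C_\varnothing\cup D$ is $P$-isomorphic to $\{w_n\}\cup E_n\cup D$. By Prop.~\ref{prop.invariance}, $\chi$ is true somewhere in $E_n\cup\{w_n\}\subseteq R'(h(s))$.
\end{itemize}
Hence $\M_T$ has a solution.
\end{proof}

Code a countable model by a set of natural numbers that lists its domain, relation and valuation. We use the classical facts that the trees with an infinite branch form a complete analytic set~\cite[Thm.~27.1]{kechris}, and that the indices of computable trees with an infinite branch form a $\Sigma^1_1$-complete set~\cite[Ch.~16]{rogers}.

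\begin{theorem}\label{thm.complexity}
The codes of countable one-agent models that have a solution form a complete analytic set. The indices of computable one-agent models that have a solution form a $\Sigma^1_1$-complete set. Both lower bounds hold within a single bisimulation class of S4.2 models.
\end{theorem}

\begin{proof}
A solution on a countable model is a subset of the countable set of triples of a state, a stage and a formula. The equations of Def.~\ref{def.solution} are arithmetical in this subset and the code of the model. This gives the upper bounds. A code of $\M_T$ is uniformly computable from $T$, and so depends continuously on $T$. The lower bounds now follow from Lemmas~\ref{lem.branch} and~\ref{lem.solution} and Prop.~\ref{prop.bisimilar}.
\end{proof}

\begin{corollary}
Among countable one-agent models, having a solution is not invariant under bisimulation. Nor is it definable by a first-order theory, or by a sentence of $\mathcal{L}_{\omega_1\omega}$.
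\end{corollary}

\begin{proof}
For the first statement, compare $\M_T$ for a tree with an infinite branch and for a tree without one. For the second, the codes of the countable models of such a theory or sentence form a Borel set, and a complete analytic set is not Borel.
\end{proof}

\section{Conclusion and Discussion}\label{sec.conclusion}

We have shown that the restriction on announcements in the logic of unknowable truths, and in $\APAL$ and $\LK$, cannot simply be removed. Without it, the truth clauses contradict each other on small and natural infinite models. For unknowable truths, we located the boundary among eight standard logics of knowledge, and determined the complexity of the existence of a solution. There is no conflict with~\cite{fapal}: a larger language that retains a restricted quantifier can use it to define the blank ticket.

Fitch's argument shows that some truths are unknowable, if some are unknown. The present argument concerns the notion itself. In these languages, one cannot allow the usual epistemic models and also let `unknowable' take account of everything that can be said.

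Several questions remain. Our countable counterexamples use infinitely many variables and infinite branching, and we do not know whether every finitely branching S5 model has a solution. Thm.~\ref{thm.complexity} is proved for S4.2 models, and its analogue for two-agent S5 is open. Finally, one would like to extend Thm.~\ref{thm.classification} to all normal extensions of S4.

\end{document}
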